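\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Sharp convergence rate of the V-cycle multigrid finite element method for the one-dimensional time-dependent Riesz tempered fractional problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Riesz tempered fractional diffusion of order $1<\alpha<2$ on an interval, discretized by linear finite elements on uniform meshes. The system at each time step is solved by the symmetric V-cycle with $m$ damped Jacobi steps of weight $0<\eta\le1/2$. We prove upper and lower bounds for the contraction number that have the same explicit form in $m$, the mesh size, the time step, $\alpha$ and the tempering parameter $\lambda\ge0$. They differ only by constants, in front and in one exponent, that depend on $\eta$ alone. In particular, the cycle contracts uniformly in all parameters of the problem for every $m\ge1$. For a fixed problem and time step, the contraction number on fine meshes has exact order $m^{-1/\alpha}$, so the bound $C/(m+C)$ stated in earlier work fails. Strong tempering can slow the decay to $m^{-1/2}$. We then add a correction by two precomputed vectors per level. The corrected cycle satisfies the bound $C/(m+C)$ uniformly in all parameters of the problem, and the better bound $\mathcal O(m^{-2/\alpha})$ for bounded $\lambda$.
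\end{abstract}

\section{Introduction}
Exponential damping of the long jumps of a L\'evy flight gives a process with finite moments, whose density solves a tempered fractional diffusion equation \cite{Cartea}. This paper concerns the multigrid method (MGM) for the finite element discretization of
\begin{equation}\label{pde}
\begin{aligned}
u_t-\nabla_x^{\alpha,\lambda}u+\sigma u&=f&&\text{in }\Omega,\ t>0,\\
u&=0&&\text{in }\mathbb R\setminus\Omega,\ t>0,\\
u(\cdot,0)&=u_0&&\text{in }\Omega,
\end{aligned}
\end{equation}
where $1<\alpha<2$ and $\lambda,\sigma\ge0$. After scaling, the interval is $\Omega=(0,1)$. In terms of Riemann--Liouville derivatives, the Riesz tempered derivative is
\[
\nabla_x^{\alpha,\lambda}u=\kappa_\alpha\big[e^{-\lambda x}{}_0D_x^\alpha(e^{\lambda x}u)+e^{\lambda x}{}_xD_1^\alpha(e^{-\lambda x}u)-2\lambda^\alpha u\big],
\qquad \kappa_\alpha=-\frac1{2\cos(\alpha\pi/2)} .
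\]
A Crank--Nicolson step of length $\tau$ requires the inversion of $\mu-\nabla_x^{\alpha,\lambda}$ with $\mu=2/\tau+\sigma$. We allow every $\mu\ge0$, which includes the stationary problem.

For second order equations with full elliptic regularity, Braess and Hackbusch \cite{BH} bounded the contraction number of the V-cycle with $m$ smoothing steps by $C/(m+C)$. Without full regularity, uniform convergence is proved in \cite{BP}, and Brenner \cite{Brenner02} obtained upper bounds that decay like a smaller power of $m$. Robustness in the time step is treated in \cite{BD,LTZ,OR}. For fractional operators, Jiang and Xu \cite{JX} proved mesh-independent convergence of the V-cycle. Faustmann et al.\ \cite{FHMP} proved uniform contraction for the fractional Laplacian on adaptive meshes, with a constant that may depend on the order, and Borthagaray et al.\ \cite{BNWX} constructed a BPX preconditioner that is robust in the order. These three papers cover several space dimensions, which we do not. Their results are upper bounds and do not determine the dependence on $m$. For finite differences, see \cite{PS} and, in the tempered case, \cite{Ahmad}.

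The closest work is that of Chen, Bu, Qi and Wang \cite{CBQW}, whose problem and algorithm we use. Their main theorem states the bound $C^*/(m+C^*)$ with $C^*$ independent of the mesh size $h$ and of $\tau$. However, the constant chosen in their proof contains the factor $(1+\tau^{-1}h^\alpha)^2$. Their duality argument also needs solutions in $H^\alpha(\Omega)$, whereas already for $\lambda=0$ solutions behave like $\operatorname{dist}(x,\partial\Omega)^{\alpha/2}$ \cite{RS} and in general lie outside this space.

We determine the true rate. Let $h_1>\dots>h_J$ be the mesh sizes of the uniform hierarchy, and let the Jacobi weight be $\eta\in(0,1/2]$. Theorem \ref{main} shows that the error operator $E_J$ of the V-cycle satisfies, in the energy norm and for every $m\ge1$,
\begin{equation}\label{intro}
c\max_{2\le k\le J}\rho_ke^{-Cmq_k}\le\|E_J\|_a\le\frac{\|E_J\|_a}{1-\|E_J\|_a}\le C\max_{2\le k\le J}\rho_ke^{-cmq_k}.
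\end{equation}
Here $c,C>0$ depend only on $\eta$ and, up to absolute factors,
\begin{align*}
\rho_k&\simeq\frac1m+\Big(\frac{2-\alpha}{1+\lambda h_k}\Big)^2\bigg[m^{-1/\alpha}+\Big(\frac{\lambda h_k}{1+\lambda h_k}\Big)^{1-\alpha/2}m^{-1/2}\bigg],\\
q_k&\simeq\frac{\mu+(1+\lambda)^{\alpha-2}}{\mu+h_k^{-\alpha}(1+\lambda h_k)^{\alpha-2}} .
\end{align*}
Thus the convergence is uniform in $h$ and $\tau$, and also in $\alpha$, $\lambda$ and $\sigma$. But the rate $C^*/(m+C^*)$ fails for every $\alpha\in(1,2)$ and $\lambda\ge0$. The loss comes from the two endpoints, and it can be removed. Theorem \ref{corrected} shows that two additional correction vectors per level give the rate $C/(m+C)$ with $C=C(\eta)$. For bounded $\lambda$ they give $\mathcal O(m^{-2/\alpha})$, which is better than the rate stated in \cite{CBQW}.

The proofs are discrete and use no regularity theory for \eqref{pde}. We identify the boundary singularity of a finite element solution with the linear predictor of a Toeplitz matrix and estimate this predictor from both sides. A multiplicative trace inequality then allows us to sum the boundary contributions of all levels.

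Section 2 contains the estimates for the symbol and the stiffness matrix. Section 3 proves two-sided approximation properties. The multigrid theorems are in Section 4, and Section 5 evaluates them in the main parameter regimes.

\section{Preliminaries}
The letters $c$ and $C$ denote positive constants that may change from line to line, and $X\simeq Y$ means $cY\le X\le CY$. The constants are absolute in Sections 2 and 3. Later they may depend on $\eta$, but on nothing else. We write $\delta=2-\alpha$. The inner product and norm of $L^2(\mathbb R)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and functions on $\Omega$ are extended by zero.

\subsection{The tempered symbol}
Let $\hat v(\xi)=\int e^{\ii\xi x}v(x)\,dx$. The symbol of $-\nabla_x^{\alpha,\lambda}$ is the even function $\psi(\xi)=2\kappa_\alpha[\lambda^\alpha-\operatorname{Re}(\lambda+\ii\xi)^\alpha]$. The bilinear form and energy norm of one time step are
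\[
a(v,w)=\frac1{2\pi}\int_{\mathbb R}(\mu+\psi(\xi))\,\hat v(\xi)\overline{\hat w(\xi)}\,d\xi,\qquad\|v\|_a^2=a(v,v).
\]
This is twice the form $a_\tau$ of \cite{CBQW}, written symmetrically.

\begin{lemma}\label{symbol}
With $c_\alpha=\frac2\pi\sin\frac{\alpha\pi}2\simeq\delta$,
\begin{equation}\label{levy}
\psi(\xi)=c_\alpha\Gamma(1+\alpha)\int_0^\infty(1-\cos\xi y)\frac{e^{-\lambda y}}{y^{1+\alpha}}\,dy
=c_\alpha\int_\lambda^\infty\frac{\xi^2}{\xi^2+t^2}\frac{(t-\lambda)^\alpha}t\,dt .
\end{equation}
For $\xi>0$ we have $\psi(\xi)\simeq\xi^2(\lambda+\xi)^{-\delta}$ and
\begin{equation}\label{scal}
t\psi(\xi)\le\psi(t\xi)\le t^2\psi(\xi)\qquad(t\ge1).
\end{equation}
\end{lemma}
\begin{proof}
Take the real part, at $z=\ii\xi$, of the Gamma integral
\[
\int_0^\infty(e^{-zy}-1+zy)\frac{e^{-\lambda y}}{y^{1+\alpha}}\,dy=\Gamma(-\alpha)\big[(\lambda+z)^\alpha-\lambda^\alpha-\alpha\lambda^{\alpha-1}z\big].
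\]
The reflection formula gives the first identity in \eqref{levy}. For the second, insert $\Gamma(1+\alpha)e^{-\lambda y}y^{-1-\alpha}=\int_\lambda^\infty(t-\lambda)^\alpha e^{-ty}dt$.

Let $b=\lambda+\xi$. In the last integral of \eqref{levy} we have $\xi^2+t^2\ge b^2/2$, so the part $t\le2b$ is at most $C\xi^2b^{-\delta}$. The part $t\ge2b$ is comparable to $\xi^2b^{-\delta}/\delta$. This proves the equivalence. Finally, $\psi(\xi)/\xi^2$ is nonincreasing, and
\[
\frac{\psi(\xi)}{\xi^\alpha}=c_\alpha\int_0^\infty\frac{(t-\lambda/\xi)_+^\alpha}{t(1+t^2)}\,dt
\]
is nondecreasing. These two facts give \eqref{scal}.
\end{proof}

Let $h_k=2^{1-k}h_1$, where $1/h_1\ge2$ is an integer, and put
\[
\Psi_k=\psi(1/h_k),\quad\Lambda_k=\mu+\Psi_k,\quad\Lambda_0=\mu+\psi(1),\quad q_k=\frac{\Lambda_0}{\Lambda_k},\quad\eps_k=\Big(\frac\delta{1+\lambda h_k}\Big)^2 .
\]
For $m\ge1$ define $\xi_k=\xi_k(m)>0$, $\omega_k=\omega_k(m)$ and $\rho_k=\rho_k(m)$ by
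\begin{equation}\label{rho}
\psi(\xi_k)=\frac{\Psi_k}m,\qquad\omega_k=h_k\xi_k,\qquad\rho_k=\frac1m+\eps_k\omega_k .
\end{equation}
When only one level is involved we often omit the index $k$.

\begin{lemma}\label{param}
We have $2\le\Psi_{k+1}/\Psi_k\le4$, $\xi_{k+1}\ge\sqrt2\,\xi_k$ and $m^{-1}\le\omega_k\le m^{-1/2}$. As functions of $m$, $\rho_k$ is nonincreasing and $m\rho_k$ is nondecreasing. Moreover,
\begin{equation}\label{omega}
\omega_k\simeq m^{-1/\alpha}+\Big(\frac{\lambda h_k}{1+\lambda h_k}\Big)^{\delta/2}m^{-1/2},\qquad\rho_k\simeq\omega_k^2+\eps_k\omega_k .
\end{equation}
\end{lemma}
\begin{proof}
The claims before \eqref{omega} follow from \eqref{scal} and $m\xi_k=\Psi_k\xi_k/\psi(\xi_k)$. Let $\ell=\lambda h$. Lemma \ref{symbol} gives
\[
m\omega^2\simeq\Big(\frac{\ell+\omega}{1+\ell}\Big)^\delta\simeq\max\Big\{\frac\ell{1+\ell},\omega\Big\}^\delta,
\]
which yields the first equivalence. For the second it remains to show $1/m\le C(\omega^2+\eps\omega)$. If $\ell\ge1$, then $1/m\simeq\omega^2$. If $\ell<1$, then $\eps\simeq\delta^2$ and
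\[
1/m\le C\omega^{2-\delta}=C\omega^2\delta^{-2\delta}(\delta^2/\omega)^\delta\le C(\omega^2+\delta^2\omega).\qedhere
\]
\end{proof}

\subsection{The bilinear form on the finite element spaces}
We identify a finitely supported sequence $(v_i)_{i\in\mathbb Z}$ with the continuous piecewise linear function that takes the value $v_i$ at $ih_k$. The finite element space $V_k$ consists of the sequences supported in $\{1,\dots,n\}$, where $n=1/h_k-1$. Products are taken node by node. Set
\[
(v,w)_k=h_k\sum_iv_iw_i,\quad|v|^2=(v,v)_k,\quad(\partial v)_i=v_i-v_{i-1},\quad\check v(\theta)=\sum_jv_je^{\ii j\theta},\quad\chi_i=1-ih_k .
\]
Then $|v|\simeq\|v\|$. Residuals will be measured in the level-independent norms
\[
[v]_\zeta^2=\frac{\|v\|^2}{\psi(\zeta)}+\frac{\|v\|_a^2}{\psi(\zeta)^2},\qquad\zeta>0,
\]
which decrease as $\zeta$ increases. Periodizing the Fourier integral gives $\|v\|_a^2=\frac h{2\pi}\int_{-\pi}^\pi s|\check v|^2d\theta$, where
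\begin{equation}\label{sg}
s(\theta)=\mu\frac{2+\cos\theta}3+4\Psi\sin^2\frac\theta2\;g(\theta),\qquad
g(\theta)=\frac{4\sin^2(\theta/2)}\Psi\sum_{l\in\mathbb Z}\frac{\psi((\theta+2\pi l)/h)}{(\theta+2\pi l)^4}.
\end{equation}
Thus $a(v,w)=(s*v,w)_k$, where $s*v$ denotes convolution with the Fourier coefficients $s_j$ of $s$.

\begin{lemma}\label{basic}
For $0<|\theta|\le\pi$,
\begin{equation}\label{sest}
s(\theta)\simeq\mu+\psi(\theta/h),\qquad|\theta s'(\theta)|\le Cs(\theta),\qquad g(\theta)\simeq\frac{\psi(\theta/h)}{\theta^2\Psi}\ge c .
\end{equation}
For finitely supported $v$ and $\zeta>0$,
\begin{gather}
c\Lambda|\partial v|^2\le\|v\|_a^2\le C\Lambda|v|^2,\label{inv}\\
\|v\|_a^2\le C(\mu+\psi(\zeta))\big(|v|^2+(h\zeta)^{-2}|\partial v|^2\big),\label{low}\\
\frac h{2\pi}\int_{-\pi}^\pi\frac{\theta^2}{\psi(\theta/h)}|\check v|^2d\theta\le C(h\zeta)^2[v]_\zeta^2 .\label{dual}
\end{gather}
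For $v\in V_k$,
\begin{equation}\label{poinc}
\Lambda_0|v|^2\le C\|v\|_a^2,\qquad\|\chi v\|_a\le C\|v\|_a .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{scal}, $\theta^2\Psi\le\pi^2\psi(\theta/h)$, and the terms $l\ne0$ of the series in \eqref{sg} add up to at most $C\Psi$. So the series is comparable to its term $l=0$. Also $0\le\xi\psi'(\xi)\le2\psi(\xi)$, so each term of $s$ has logarithmic derivative bounded by $C/|\theta|$. This proves \eqref{sest}. Now \eqref{inv}, \eqref{low} and \eqref{dual} follow, in this order, from the inequalities
\[
c\Lambda\theta^2\le s\le C\Lambda,\qquad\psi(\xi)\le\psi(\zeta)\Big(1+\frac{\xi^2}{\zeta^2}\Big),\qquad\frac{\xi^2}{\psi(\xi)}\le\frac{\zeta^2}{\psi(\zeta)}\Big(1+\frac{\psi(\xi)}{\psi(\zeta)}\Big),
\]
all of which are consequences of \eqref{scal}.

For $v\in V_k$ we have $|\hat v(\xi)|\le\|v\|$. Hence the frequencies $|\xi|\le1$ carry at most $\|v\|^2/\pi$, which proves the first part of \eqref{poinc}. By \eqref{sest} and \eqref{scal}, $s(\theta+\pi jh)\le C(s(\theta)+j^2\psi(1))$ for $j\in\mathbb Z$. Thus nodewise multiplication by $e^{\ii\pi jx}$ increases $\|v\|_a$ by a factor of at most $C(1+|j|)$. The second part of \eqref{poinc} follows by expanding a fixed smooth $2$-periodic extension of $(1-x)|_{[0,1]}$ in its Fourier series.
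\end{proof}

Define $A_k,L_k,M_k:V_k\to V_k$ by
\[
(A_kv,w)_k=a(v,w),\qquad(L_kv)_i=2v_i-v_{i-1}-v_{i+1}\ \ (1\le i\le n),\qquad M_k=I-\tfrac16L_k .
\]
Then $(M_kv,w)_k=(v,w)$, and the spectrum of $M_k$ lies in $[1/3,1]$. Since $|M_k^{\pm1}v-v|\le|\partial v|$, \eqref{inv} shows that $M_k^{\pm1}$ are uniformly bounded in $\|\cdot\|_a$. Together with $A_k\ge\mu/3$, this gives
\begin{equation}\label{mass}
[M_k^{\pm1}v]_\zeta\le C[v]_\zeta,\qquad[A_kv-\mu M_kv]_\zeta\le C[A_kv]_\zeta .
\end{equation}
The matrix of $A_k$ is Toeplitz. We denote its diagonal entry by $D_k$.

\begin{lemma}\label{spec}
We have $D_k\simeq\Lambda_k$, and the spectrum of $A_k$ lies in $[c\Lambda_0,3D_k]$.
\end{lemma}
\begin{proof}
By Lemma \ref{basic}, only the bound $3D_k$ needs proof. By \eqref{levy}, $a(v,v)$ is a nonnegative superposition of $\|v\|^2$ and the forms $\|v(\cdot+hy)-v\|^2$, $y>0$. By Gershgorin's theorem it suffices to show that the Toeplitz coefficients $b_j$ of each of these forms satisfy $\sum_j|b_j|\le3b_0$. This is clear for $\|v\|^2$.

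For the other forms, up to the factor $h$, we have $b_j=2B(j)-B(j+y)-B(j-y)$, where $B$ is the centered cubic B-spline. Hence $\sum_jb_j=0$, $b_j\le0$ for $|j|\ge2$, and
\[
b_0-4b_1=4B(1-y)+4B(1+y)-2B(y)\ge0 .
\]
Indeed, $B(1-y)\ge B(y)$ for $y\ge1/2$. For $y\le1/2$ we have $B(1-y)+B(1+y)=\frac13+y^2-\frac23y^3\ge\frac13$ and $B\le\frac23$. Therefore $\sum_j|b_j|=2b_0+4\max\{b_1,0\}\le3b_0$.
\end{proof}

\section{Finite element approximation for the tempered fractional problem}
Fix a finest level $J\ge2$, and let $P_k$ be the $a$-orthogonal projection of $V_J$ onto $V_k$. In this section $2\le k\le J$, so $n\ge3$ is odd.

\subsection{The discrete boundary singularity}
Let $g_j$ be the Fourier coefficients of $g$, which is integrable by \eqref{sest} and Lemma \ref{symbol}. Set
\[
T=(g_{i-j})_{i,j=1}^n,\qquad p=T^{-1}(g_1,\dots,g_n)^{\mathsf T},\qquad\tilde p_i=p_{n+1-i}.
\]
The vector $p$ is the classical Yule--Walker predictor. It minimizes $\int_{-\pi}^\pi g\,|1-\sum_jp_je^{\ii j\theta}|^2d\theta$.

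\begin{lemma}\label{pred}
We have $c\sqrt\eps\le p_1\le(\sum_jp_j^2)^{1/2}\le C\sqrt\eps$.
\end{lemma}
\begin{proof}
Let $\ell=\lambda h$. The functions $1/(t^2+\theta^2)$ and $4\theta^{-2}\sin^2(\theta/2)$ are the Fourier transforms of $e^{-t|x|}/(2t)$ and $(1-|x|)_+$. Hence \eqref{levy} and \eqref{sg} give, for $j\ge1$,
\[
g_j=\int_\ell^\infty e^{-(j-1)t}W(t)\,dt,\qquad
W(t)=\frac{c_\alpha(t-\ell)^\alpha(1-e^{-t})^2}{2h^\alpha\Psi\,t^4}\simeq\frac{\delta(1+\ell)^\delta(t-\ell)^\alpha}{t^2(1+t)^2}.
\]

\emph{Upper bound.} If $\ell\ge1$, then $0\le g_j\le C\delta\ell^{-1}e^{-j}$. If $\ell<1$ and $\delta\le1/4$, then $0\le g_j\le C\delta j^{-3/4}$. In both cases the bound follows from $T\ge cI$. In the remaining case $\eps\simeq1$, and the minimizing property gives $1+\sum_jp_j^2\le C\int g\,|1-e^{\ii\theta}|^2d\theta\le C$.

\emph{Lower bound.} Regard $g$ as a function of $x=\cos\theta$, $0<\theta<\pi$. Abel summation of its Fourier series gives
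\[
g=g_0+2\int_\ell^\infty\frac{(x-e^{-t})W(t)}{1-2e^{-t}x+e^{-2t}}\,dt,\qquad
\frac{dg}{dx}=2\int_\ell^\infty\frac{(1-e^{-2t})W(t)}{(1-2e^{-t}x+e^{-2t})^2}\,dt .
\]
Put $b=\ell+\theta$, so that $g\simeq((1+\ell)/b)^\delta$. Keep only $2b\le t\le3b$ in the last integral, and use $1-2e^{-t}x+e^{-2t}\le\min\{t^2+\theta^2,4\}$. We get $dg/dx\ge c\delta b^{-2-\delta}$ if $b\le1$, and $dg/dx\ge c\delta/(1+\ell)$ if $b>1$. In both cases $d(\log g)/dx\ge c_1\sqrt\eps$, with an absolute constant $c_1\in(0,1]$.

Let $r=c_1\sqrt\eps/8$ and $\bar g=1/(1-2rx+r^2)$. Since $d(\log\bar g)/dx\le8r$, the ratio $g/\bar g$ is nondecreasing in $x$. The Fourier coefficients of $\bar g$ are $r^{|j|}/(1-r^2)$, so its predictor is $(r,0,\dots,0)$. We show that $p_1\ge r$ by a variant of Markov's monotonicity argument for zeros of orthogonal polynomials \cite[\S6.12]{Szego}.

For an even integrable function $w$ let $T(w)=\frac1{2\pi}\int_{-\pi}^\pi\mathbf e\mathbf e^*w\,d\theta$, where $\mathbf e(\theta)=(e^{\ii j\theta})_{j=1}^n$. Suppose $w>0$. The first column of $T(w)^{-1}(w_{i-j+1})_{i,j=1}^n$ is the predictor of $w$, and for $j\ge2$ its $j$th column is the $(j-1)$st unit vector. Taking the trace and symmetrizing, we find
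\[
p_1(w)=\operatorname{tr}\big(T(w)^{-1}T(w\cos\theta)\big).
\]
For $0<t<1$ put $w^t=(1-t)\bar g+tg$ and
\[
d\nu=\frac{w^t\,d\theta}{2\pi},\qquad U=\frac{g-\bar g}{w^t},\qquad\mathcal K(\theta,\theta')=\mathbf e(\theta)^*T(w^t)^{-1}\mathbf e(\theta').
\]
Then $\int|\mathcal K(\theta,\theta')|^2d\nu(\theta')=\mathcal K(\theta,\theta)$. Therefore
\begin{align*}
\frac d{dt}p_1(w^t)&=\int\mathcal K(\theta,\theta)U(\theta)\cos\theta\,d\nu-\iint|\mathcal K(\theta,\theta')|^2U(\theta)\cos\theta'\,d\nu\,d\nu\\
&=\frac12\iint|\mathcal K(\theta,\theta')|^2\big(U(\theta)-U(\theta')\big)(\cos\theta-\cos\theta')\,d\nu\,d\nu\ge0,
\end{align*}
because $U$ is an increasing function of $g/\bar g$. Hence $p_1(g)\ge p_1(\bar g)=r$.
\end{proof}

We measure the strength of the singularity of $v\in V_k$ by the trace
\[
\gamma_k(v)=\Lambda_k^{1/2}(|v_1|+|v_n|).
\]
The next proof is a discrete form of the method of localized translations \cite{Savare,BN}.

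\begin{lemma}[Trace inequality]\label{trace}
For $v\in V_k$ and $\zeta\ge1$,
\begin{gather}
c\Lambda v_1^2\le C\|v\|_a^2+h^{-1}\big(\chi A_kv,\partial(\chi v)\big)_k,\label{raw}\\
\gamma_k(v)^2\le C\zeta\|v\|_a[A_kv]_\zeta .\label{tr}
\end{gather}
\end{lemma}
\begin{proof}
Let $\phi=\chi v$. Since $(\partial^2\phi)_1=(1-h)v_1$, \eqref{inv} and translation invariance give
\[
ch\Lambda v_1^2\le\tfrac12\|\partial\phi\|_a^2=a(\phi,\partial\phi).
\]
We have $(s*\phi)_i=\chi_i(s*v)_i+h\sum_j(i-j)s_{i-j}v_j$. The sequence $\partial\phi$ is supported in $\{1,\dots,n+1\}$ and $\chi_{n+1}=0$. So the first term contributes $(\chi A_kv,\partial\phi)_k$ to $a(\phi,\partial\phi)$. The second term is a convolution whose symbol has modulus $h|s'|$, and the symbol of $\partial$ has modulus at most $|\theta|$. By \eqref{sest} and \eqref{poinc} its contribution is at most $Ch\|v\|_a\|\phi\|_a\le Ch\|v\|_a^2$. This proves \eqref{raw}.

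By the Cauchy--Schwarz inequality, \eqref{dual} and \eqref{poinc}, the last term of \eqref{raw} is at most $C\zeta[A_kv]_\zeta\|v\|_a$. Also $\|v\|_a\le C\psi(1)^{-1/2}|A_kv|\le C\zeta[A_kv]_\zeta$. This bounds $\Lambda v_1^2$, and reflection gives the same bound for $\Lambda v_n^2$.
\end{proof}

\subsection{Two-sided approximation properties}
For $z\in V_k$, let $z^o$ be obtained from $z$ by setting the even-numbered entries to zero.

\begin{lemma}[Approximation property]\label{approx}
For $v\in V_k$,
\begin{equation}\label{surplus}
\|(I-P_{k-1})v\|_a\simeq\Lambda^{1/2}|(L_kv)^o| .
\end{equation}
If $\mu\le\Psi_k$, then for every $\zeta>0$
\begin{align}
\|(I-P_{k-1})v\|_a&\le C\sqrt{\eps h}\,\gamma_k(v)+Ch\zeta[A_kv]_\zeta,\label{apup}\\
\|(I-P_{k-1})v\|_a&\ge c\sqrt{\eps h\Lambda}\,\big||v_1|-|v_n|\big|-Ch\zeta[A_kv]_\zeta .\label{aplow}
\end{align}
\end{lemma}
\begin{proof}
The error of nodal interpolation in $V_{k-1}$ is $\frac12(L_kv)^o$, and $(L_kw)^o=0$ for $w\in V_{k-1}$. Both directions of \eqref{surplus} therefore follow from \eqref{inv}.

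On all of $\mathbb Z$, the sequence $2v_i-v_{i-1}-v_{i+1}$ consists of $L_kv$ and the two entries $-v_1$ at $i=0$ and $-v_n$ at $i=n+1$. So \eqref{sg} gives the identity
\begin{equation}\label{rep}
L_kv=v_1p+v_n\tilde p+\Psi^{-1}T^{-1}F,\qquad F=A_kv-\mu M_kv .
\end{equation}
Since $(F,T^{-1}F)_k=\sup_{\phi\in V_k}(F,\phi)_k^2/(T\phi,\phi)_k$, we obtain from \eqref{sest}, \eqref{dual} and \eqref{mass}
\[
|T^{-1}F|^2\le C(F,T^{-1}F)_k\le Ch\int_{-\pi}^\pi\frac{|\check F|^2}g\,d\theta\le C\Psi(h\zeta)^2[A_kv]_\zeta^2 .
\]
Because $n$ is odd, $|\tilde p^o|=|p^o|$, and $|p^o|\simeq\sqrt{\eps h}$ by Lemma \ref{pred}. Insert \eqref{rep} in \eqref{surplus}, and use $\Lambda\simeq\Psi$ and the triangle inequality.
\end{proof}

To compare different levels, define $G:V_J\to V_J$ by $a(Gr,\phi)=(r,\phi)$ for all $\phi\in V_J$. Put $\bar\gamma_k(u)=\max_{k\le l\le J}\gamma_l(P_lu)$.

\begin{lemma}\label{lift}
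Let $r\in V_k$ and $u=Gr$. Then $A_lP_lu=M_lr$ for $k\le l\le J$. If $\mu\le\Psi_k$ and $1\le\zeta\le1/h_k$, then
\[
\bar\gamma_k(u)^2\le C\zeta\|u\|_a[r]_\zeta,\qquad\|(I-P_{k-1})u\|_a^2\le C\big(\zeta^{-1}\bar\gamma_k(u)^2+[r]_\zeta^2\big).
\]
\end{lemma}
\begin{proof}
The identity follows from the definitions, and the first estimate from \eqref{tr} and \eqref{mass}. By orthogonality and \eqref{apup},
\[
\|(I-P_{k-1})u\|_a^2=\sum_{l=k}^J\|(I-P_{l-1})P_lu\|_a^2\le C\sum_{l=k}^J\big(h_l\bar\gamma_k(u)^2+h_l^2\zeta^2[r]_\zeta^2\big).
\]
Summing the geometric series gives the second estimate.
\end{proof}

\begin{lemma}[Smooth functions that are poorly approximated]\label{test}
There is an absolute constant $m_*$ with the following property. If $m\ge m_*$ and $\Psi_k\ge m\Lambda_0$, then some $y\in V_k$ satisfies
\[
\|y\|_a+[A_ky]_{\xi_k(m)}\le C,\qquad\|(I-P_{k-1})y\|_a^2\ge c\rho_k(m).
\]
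\end{lemma}
\begin{proof}
Take $m_*\ge64$. Put $\zeta=\xi_k(m)$ and $t=\psi(\zeta)=\Psi/m$. Then $t\ge\Lambda_0\ge\mu$, $\zeta\ge1$ and $\omega=h\zeta\le1/8$. We construct two candidates for $y$.

\emph{Step 1: a boundary function.} Let $f_i=e^{-\zeta ih}$ for $1\le i\le n$, so that $|f|^2\le1/\zeta$. For $R\ge1$ let $v^R=(A_k+Rt)^{-1}f$. Then
\begin{equation}\label{res}
|v^R|\le\frac{|f|}{Rt},\qquad\|v^R\|_a^2\le\frac{|f|^2}{Rt}.
\end{equation}
Insert $A_kv^R=f-Rtv^R$ in \eqref{raw}. The term with $Rt$ can be dropped, because $(\phi,\partial\phi)_k=\frac12|\partial\phi|^2\ge0$. Summation by parts gives $|(\chi f,\partial(\chi v^R))_k|\le Ch\zeta|f||v^R|$. The same argument applies to the reflected vectors. Hence
\begin{equation}\label{gR}
\gamma_k(v^R)^2\le C/(Rt).
\end{equation}

Write $v=v^1$. Deleting the first row and column of the matrix of $A_k+t$ leaves the same matrix $H$ as deleting the last row and column. By reflection, the two Schur complements are the same number $S$, and $0<S\le D_k+t\le C\Lambda$. Let $f'=(f_1,\dots,f_{n-1})^{\mathsf T}$ and $Q=f'^{\mathsf T}H^{-1}f'$. Since $(f_2,\dots,f_n)^{\mathsf T}=e^{-\zeta h}f'$, the two block eliminations give
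\[
f^{\mathsf T}(A_k+t)^{-1}f=Q+Sv_n^2=e^{-2\zeta h}Q+Sv_1^2 .
\]
(This is a form of the Christoffel--Darboux formula.) It follows that $\Lambda(v_1^2-v_n^2)\ge c\zeta hQ$. Let $\phi$ be the nodal interpolant of the hat function of height one on $[0,1/(2\zeta)]$. Then $\phi_n=0$, $(f,\phi)_k\ge c/\zeta$, $|\phi|^2\le C/\zeta$ and $|\partial\phi|^2\le Ch^2\zeta$. By \eqref{low},
\[
hQ\ge\frac{(f,\phi)_k^2}{\|\phi\|_a^2+t|\phi|^2}\ge\frac c{\zeta t}.
\]
Thus $\Lambda(v_1^2-v_n^2)\ge c/t$. Dividing by $\gamma_k(v)$ and using \eqref{gR}, we get $\Lambda^{1/2}(|v_1|-|v_n|)\ge ct^{-1/2}$.

By \eqref{gR} we can now fix an absolute constant $R$ so large that $y=\sqrt{\zeta t}\,(v^1-v^R)$ satisfies $\Lambda^{1/2}(|y_1|-|y_n|)\ge c\sqrt\zeta$. Since $A_ky=t\sqrt{\zeta t}\,(Rv^R-v^1)$, \eqref{res} gives $\|y\|_a+[A_ky]_\zeta\le C$. By \eqref{aplow},
\begin{equation}\label{cand1}
\|(I-P_{k-1})y\|_a\ge c\sqrt{\eps\omega}-C\omega .
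\end{equation}

\emph{Step 2: an interior function.} Let $N=\lceil\zeta\rceil$, so that $N+5\le7\zeta\le n$. The eigenvalues of $L_k$ are $4\sin^2(\pi jh/2)$, $1\le j\le n$. On the span of its first $N+5$ eigenvectors we have $|\partial v|\le Ch\zeta|v|$. By \eqref{low} and the min-max principle, the first $N+5$ eigenvalues of $A_k$ are at most $Ct$. In the span of the corresponding eigenvectors of $A_k$, choose $y$ with $|y|^2=1/t$ that is orthogonal to the first $N$ eigenvectors of $L_k$ and satisfies $y_1=y_2=y_{n-1}=y_n=0$. This is possible, since there are only $N+4$ linear conditions. Then $\|y\|_a+[A_ky]_\zeta\le C$, and $z=L_ky$ satisfies
\[
\Lambda^{1/2}|z|\ge\Lambda^{1/2}\omega^2|y|\ge\omega^2\sqrt m .
\]

By \eqref{rep}, $\Psi Tz=F$ with $F=A_ky-\mu M_ky$. Hence $\Psi\,g*\partial z=\partial F$ at the nodes $2,\dots,n$. These nodes contain the support of $\partial z$, because $z_1=z_n=0$. Testing with $\partial z$ and using $g\ge c$, \eqref{inv} and \eqref{mass}, we obtain
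\[
\Lambda^{1/2}|\partial z|\le C\Lambda^{1/2}|\partial F|/\Psi\le C\|F\|_a/\Psi\le C/m .
\]
Since $|z|\le2|z^o|+|\partial z|$, \eqref{surplus} gives
\begin{equation}\label{cand2}
\|(I-P_{k-1})y\|_a\ge c\omega^2\sqrt m-C/m .
\end{equation}

\emph{Step 3: choice of the candidate.} Fix an absolute constant $C_1\ge1$ so large that the right side of \eqref{cand1} is at least $c\sqrt{\eps\omega}$ whenever $\eps\ge C_1\omega$. In that case $\rho\simeq\eps\omega$ by \eqref{omega}, and the first candidate works. Otherwise $1/m\le\rho\le C\omega^2$. The right side of \eqref{cand2} is then at least $(c-Cm^{-1/2})\sqrt\rho$, and the second candidate works if $m_*$ is large enough.
\end{proof}

The boundary term in \eqref{apup} can be removed with two vectors. For $j=0,1$ let $U_k^j\in V_k$ be the Galerkin solution with load $x^j$, and put
\begin{equation}\label{Z}
Z_k=\operatorname{span}\{U_k^0-U_{k-1}^0,\ U_k^1-U_{k-1}^1\}.
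\end{equation}
This space is $a$-orthogonal to $V_{k-1}$. Let $\Pi_k$ be the $a$-orthogonal projection onto it. The next proof uses the fact that a Toeplitz matrix commutes with the shift up to boundary terms, as in the Gohberg--Semencul formula \cite{GS}.

\begin{lemma}\label{enrich}
For $v\in V_k$ and $\zeta>0$, we have $\|(I-P_{k-1}-\Pi_k)v\|_a\le Ch\zeta[A_kv]_\zeta$.
\end{lemma}
\begin{proof}
Let $f=A_kv$, and let $Y$ be the space of sequences with sum zero and support in $\{2,\dots,n\}$. Define $y\in Y$ by $a(y,\phi)=(\partial f,\phi)_k$ for all $\phi\in Y$. By \eqref{dual}, $\|y\|_a\le Ch\zeta[f]_\zeta$.

The partial sums $w_i=\sum_{j\le i}y_j$ define $w\in V_k$ with $\partial w=y$. At the nodes $2,\dots,n$ we have $\partial A_kw=s*y$. So $\partial(A_kw-f)$ is orthogonal to $Y$, and hence constant on these nodes. Therefore $A_k(w-v)$ is affine on $\{1,\dots,n\}$. Since $(A_kU_k^j)_i=(ih)^j$, we conclude that $v-w\in\operatorname{span}\{U_k^0,U_k^1\}\subset V_{k-1}+Z_k$. By \eqref{surplus} and \eqref{inv},
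\[
\|(I-P_{k-1}-\Pi_k)v\|_a\le\|(I-P_{k-1})w\|_a\le C\Lambda^{1/2}|\partial y|\le C\|y\|_a .\qedhere
\]
\end{proof}

\section{Multigrid method for the time-dependent tempered fractional problem}
\subsection{The V-cycle}
Fix $\eta\in(0,1/2]$ and an integer $m\ge1$. Let $I_k^{k-1}$ be the adjoint of the inclusion $V_{k-1}\subset V_k$ with respect to $(\cdot,\cdot)_{k-1}$ and $(\cdot,\cdot)_k$.

\begin{algorithm}[V-cycle for $A_kz=b$]\label{alg}
Set $\mathrm{MG}(1,z,b)=A_1^{-1}b$. For $k\ge2$, $\mathrm{MG}(k,z,b)$ is the result of three steps.
\begin{enumerate}
\item Repeat $m$ times: $z\leftarrow z+\eta D_k^{-1}(b-A_kz)$.
\item With $r=b-A_kz$, set $z\leftarrow z+\mathrm{MG}(k-1,0,I_k^{k-1}r)$.
\item Repeat $m$ times: $z\leftarrow z+\eta D_k^{-1}(b-A_kz)$.
\end{enumerate}
\end{algorithm}

With $K_k=I-\eta D_k^{-1}A_k$, the error operators are
\[
E_1=0,\qquad E_k=K_k^m(I-P_{k-1}+E_{k-1}P_{k-1})K_k^m .
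\]
They are self-adjoint and nonnegative with respect to $a$. For $v\in V_J$ define
\begin{gather*}
w_{J+1}=v,\qquad w_k=K_k^mP_kw_{k+1}\quad(2\le k\le J),\qquad w_1=0,\\
e_k=\|(I-P_{k-1})w_k\|_a,\qquad d_k=\|P_kw_{k+1}\|_a^2-\|w_k\|_a^2,\qquad d=\sum_{k=1}^Jd_k .
\end{gather*}
Unrolling the recursion and using Pythagoras' theorem gives the standard identities
\begin{equation}\label{energy}
a(E_Jv,v)=\sum_{k=2}^Je_k^2=\|v\|_a^2-d .
\end{equation}

\begin{lemma}[Smoothing property]\label{smooth}
For $2\le k\le J$ we have $\|K_k\|_a\le1$ and
\begin{equation}\label{sm1}
\|P_kw_{k+1}-w_k\|_a^2\le3d_k,\qquad\|w_k\|_a^2\le\frac C{mq_k}e^{-cmq_k}d_k .
\end{equation}
If $\mu\le\Psi_k$, then also
\begin{equation}\label{sm2}
[A_kw_k]_{\xi_k}^2\le Ce^{-cmq_k}d_k .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{spec}, the eigenvalues of $K_k$ have the form $1-x$ with $cq_k\le x\le3/2$. For such $x$ we have $|1-x|\le e^{-x/3}$. Thus $\beta=(1-x)^m\in[-1/2,1)$ satisfies
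\[
(1-\beta)^2\le3(1-\beta^2),\qquad\frac{\beta^2}{1-\beta^2}\le\frac1{e^{2mx/3}-1}\le\frac3{2mx}e^{-mx/3}.
\]
Expansion in eigenvectors of $A_k$ gives \eqref{sm1}. It also gives $(A_k^{j+1}w_k,w_k)_k\le C(\Lambda_k/m)^je^{-cmq_k}d_k$ for $j=1,2$. If $\mu\le\Psi_k$, then $\Lambda_k/m\le2\psi(\xi_k)$, and \eqref{sm2} follows.
\end{proof}

\subsection{Sharp convergence rate of the V-cycle MGM}
For $t>0$ put
\[
\mathcal R(t)=\max_{2\le k\le J}\rho_k(m)\,e^{-tmq_k}.
\]

\begin{lemma}\label{upper}
For every $v\in V_J$, we have $\sum_{k=2}^Je_k^2\le C\,\mathcal R(c)\,d$.
\end{lemma}
\begin{proof}
We divide the levels $2\le k\le J$ into three groups.

\emph{Group 1: $\Psi_k<\Lambda_0$.} Here $q_k\ge1/2$, and \eqref{sm1} gives $e_k^2\le\|w_k\|_a^2\le Cm^{-1}e^{-cmq_k}d_k$.

On all other levels $\mu\le\Psi_k$. So \eqref{apup} and \eqref{sm2} give
\begin{equation}\label{ek}
e_k^2\le C\rho_k\big(\xi_k^{-1}\gamma_k(w_k)^2+e^{-cmq_k}d_k\big).
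\end{equation}

\emph{Group 2: $\Lambda_0\le\Psi_k<m\Lambda_0$.} Here $mq_k\ge1/2$. Let $\zeta=\max\{1,\xi_k\}$. By \eqref{scal}, $\zeta/\xi_k\le m\Lambda_0/\Psi_k\le2mq_k$. Now \eqref{tr} and Lemma \ref{smooth} give $\xi_k^{-1}\gamma_k(w_k)^2\le Cmq_ke^{-cmq_k}d_k$. After decreasing $c$, we get $e_k^2\le C\rho_ke^{-cmq_k}d_k$.

\emph{Group 3: $\Psi_k\ge m\Lambda_0$.} If this group is not empty, it is a range $k_0\le k\le J$ on which $mq_k\le1$ and $1\le\xi_k\le1/h_k$. For these $k$ put $r_k=M_k^{-1}A_kw_k$ and $u_k=Gr_k$. Then $P_ku_k=w_k$, and $[r_k]_{\xi_k}^2\le Cd_k$ by \eqref{mass} and \eqref{sm2}. In view of \eqref{ek}, it suffices to prove
\begin{equation}\label{X}
X:=\sum_{k=k_0}^J\xi_k^{-1}\bar\gamma_k(u_k)^2\le Cd .
\end{equation}

Let $\bar e_k=\|(I-P_{k-1})u_k\|_a$. Lemma \ref{lift} gives $\sum_{k\ge k_0}\bar e_k^2\le C(X+d)$. Set $u_{k_0-1}=r_{k_0-1}=0$. For $j>k_0$,
\[
u_j-u_{j-1}=(I-P_{j-1})u_j+(P_{j-1}w_j-w_{j-1})-(I-P_{j-1})u_{j-1},
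\]
so $\|u_j-u_{j-1}\|_a\le\bar e_j+\sqrt{3d_{j-1}}+\bar e_{j-1}$. For $j=k_0$,
\[
\|u_{k_0}\|_a^2=\bar e_{k_0}^2+d_{k_0-1}+\|w_{k_0-1}\|_a^2\le\bar e_{k_0}^2+Cd_{k_0-1}.
\]
The last step holds because either $k_0=2$ and $w_1=0$, or $mq_{k_0-1}\ge1/2$ and \eqref{sm1} applies. We have therefore shown
\begin{equation}\label{incr}
\sum_{j=k_0}^J\|u_j-u_{j-1}\|_a^2\le C(X+d),\qquad\sum_{j=k_0}^J[r_j-r_{j-1}]_{\xi_j}^2\le Cd .
\end{equation}

Put $b_j=\|u_j-u_{j-1}\|_a[r_j-r_{j-1}]_{\xi_j}$. Apply Lemma \ref{lift} to $r_j-r_{j-1}\in V_j$, and use $\xi_{j+1}\ge\sqrt2\,\xi_j$. This gives
\[
\xi_k^{-1/2}\bar\gamma_k(u_k)\le\xi_k^{-1/2}\sum_{j=k_0}^k\bar\gamma_j(u_j-u_{j-1})\le C\sum_{j=k_0}^k2^{(j-k)/4}b_j^{1/2}.
\]
By Young's convolution inequality and \eqref{incr}, $X\le C\sum_jb_j\le C\sqrt{(X+d)d}$. This implies \eqref{X}.
\end{proof}

For the lower bound we use the two-grid contraction numbers
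\[
\mathcal T_k(j)=\|(I-P_{k-1})K_k^j\|_a^2,\qquad j=0,1,2,\dots .
\]

\begin{lemma}\label{lower1}
There is an integer $M\ge1$, depending only on $\eta$, with the following property. If $2\le k\le J$ and $\Psi_k\ge Mm\Lambda_0$, then $\mathcal T_k(m)\simeq\rho_k(m)$ and $\|E_J\|_a\ge c\rho_k(m)$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_k(m)$ and let $M\ge m_*$. Until $M$ is fixed at the end, the constants do not depend on it. For $1\le j\le m$ we have $\xi_k(j)\ge1$. So \eqref{apup}, \eqref{tr} and \eqref{sm2}, with $j$ smoothing steps, give $\mathcal T_k(j)\le C\rho_k(j)\le Cm\rho/j$. Also $\mathcal T_k(0)=1\le m\rho$. Hence
\begin{equation}\label{tg}
\mathcal T_k(m)\le C\rho,\qquad\sum_{j=0}^{m-1}\mathcal T_k(j)^{1/2}\le Cm\sqrt\rho .
\end{equation}

Take $y$ from Lemma \ref{test} with $Mm$ in place of $m$, and put $\zeta=\xi_k(Mm)$. Then $\|A_ky\|_a\le C\Psi_k/(Mm)$. Moreover $\|(I-P_{k-1})y\|_a^2\ge c\rho_k(Mm)\ge c\rho/M$. From $I-K_k^m=\eta D_k^{-1}\sum_{j<m}K_k^jA_k$ and \eqref{tg} we obtain
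\begin{equation}\label{tglow}
\|(I-P_{k-1})K_k^my\|_a\ge(cM^{-1/2}-CM^{-1})\sqrt\rho .
\end{equation}

Now let $r=M_k^{-1}A_ky$, and start the cycle with the error $v=Gr$. Then $P_kv=y$ and $[r]_\zeta\le C$. Lemma \ref{lift} gives $\|v\|_a^2\le\|y\|_a^2+\|(I-P_{k-1})v\|_a^2\le C+C\|v\|_a$, so $\|v\|_a\le C$. For $k<l\le J$,
\begin{gather*}
w_l-P_lv=K_l^m(P_lw_{l+1}-P_lv)+(K_l^m-I)P_lv,\\
\|(K_l^m-I)P_lv\|_a\le mD_l^{-1}\|M_lr\|_a\le\frac{C\Psi_k}{M\Psi_l}\le\frac CM2^{k-l}.
\end{gather*}
Downward induction from $w_{J+1}=v$ yields $\|P_kw_{k+1}-y\|_a\le C/M$. Together with \eqref{tg} and \eqref{tglow}, this gives $e_k\ge(cM^{-1/2}-CM^{-1})\sqrt\rho$. Fix $M$ so large that this factor and the one in \eqref{tglow} are positive. The claims follow from \eqref{tg}, \eqref{tglow} and \eqref{energy}.
\end{proof}

\begin{lemma}\label{lower2}
For every $m\ge1$, we have $\|E_J\|_a\ge\mathcal T_J(m)\ge c\rho_J(m)e^{-Cmq_J}$.
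\end{lemma}
\begin{proof}
The first inequality follows from \eqref{energy}. By taking adjoints, $\mathcal T_J(j)$ is the maximum of $\|K_J^jz\|_a^2$ over the $a$-unit vectors $z$ that are $a$-orthogonal to $V_{J-1}$. Since $\|K_J^jz\|_a^2=a(K_J^{j-1}z,K_J^{j+1}z)$, we have $\mathcal T_J(j)^2\le\mathcal T_J(j-1)\mathcal T_J(j+1)$.

For the first nodal basis function $\varphi$ we have $(L_JK_J\varphi)_1=2(1-\eta)+\eta s_1/s_0\ge1/2$, because $|s_1|\le s_0$. Also $\|\varphi\|_a^2\simeq h_J\Lambda_J$. So \eqref{surplus} gives $\mathcal T_J(1)\ge c$. Since $\mathcal T_J(0)=1$, the ratios $\mathcal T_J(j+1)/\mathcal T_J(j)$ are nondecreasing and at least $c$.

Let $m_0=\lfloor\Psi_J/(2M\Lambda_0)\rfloor$. If $m_0=0$, then $q_J\ge1/(2M+1)$, and the claim follows from $\mathcal T_J(m)\ge c^m$ and $\rho_J\le2$. Let $m_0\ge1$, so that $1/m_0\le8Mq_J$. Lemma \ref{lower1} covers $m\le2m_0$. With Lemma \ref{param} it also gives $\mathcal T_J(2m_0)\ge c\,\mathcal T_J(m_0)$. Hence all ratios from $j=2m_0$ on are at least $e^{-C/m_0}$. For $m>2m_0$ we conclude that
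\[
\mathcal T_J(m)\ge\mathcal T_J(2m_0)e^{-Cm/m_0}\ge c\rho_J(m)e^{-Cmq_J}.\qedhere
\]
\end{proof}

\begin{theorem}[Sharp convergence rate of the V-cycle]\label{main}
Let $0<\eta\le1/2$. There are constants $c,C>0$, depending only on $\eta$, such that Algorithm \ref{alg} satisfies
\[
c\,\mathcal R(C)\le\|E_J\|_a\le\frac{C\,\mathcal R(c)}{1+C\,\mathcal R(c)}
\]
for all $1<\alpha<2$, $\lambda\ge0$, $\mu\ge0$, $m\ge1$, $J\ge2$ and all integers $1/h_1\ge2$.
\end{theorem}
\begin{proof}
By \eqref{energy} and Lemma \ref{upper}, $a(E_Jv,v)\le C\mathcal R(c)(\|v\|_a^2-a(E_Jv,v))$. This is the upper bound.

For the lower bound we must show $\|E_J\|_a\ge c\rho_ke^{-Cmq_k}$ for each $k$. By Lemmas \ref{lower1} and \ref{lower2}, we may assume $k<J$ and $\Psi_k<Mm\Lambda_0$. Let $l$ be the first level in $(k,J]$ with $\Psi_l\ge Mm\Lambda_0$, and let $l=J$ if there is none. Then $\Psi_l\le4Mm\Lambda_0$. The same two lemmas and $q_l\le q_k$ give $\|E_J\|_a\ge c\rho_le^{-Cmq_k}$.

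It now suffices to show $\rho_k\le Cmq_k\rho_l$, since $mq_k\le e^{mq_k}$. If $\mu>\Psi_k$, then $q_k\ge1/2$ and $\rho_k\le2\le4mq_k\rho_l$. If $\mu\le\Psi_k$, we use $\eps_k\le\eps_l$ and $\xi_k\le\xi_l$ to get
\[
\frac{\rho_k}{\rho_l}\le\frac{h_k}{h_l}\le\frac{\Psi_l}{\Psi_k}\le8Mmq_k .\qedhere
\]
\end{proof}

Together with Lemmas \ref{symbol} and \ref{param}, Theorem \ref{main} is the explicit estimate \eqref{intro}.

\subsection{A corrected V-cycle}
\begin{algorithm}\label{alg2}
On every level $k\ge2$, modify step 2 of Algorithm \ref{alg} by also adding to $z$ the function $\phi\in Z_k$ defined by $a(\phi,w)=(r,w)_k$ for all $w\in Z_k$. Here $Z_k$ is the space \eqref{Z}.
\end{algorithm}

The error operators are $\widetilde E_1=0$ and $\widetilde E_k=K_k^m(I-P_{k-1}-\Pi_k+\widetilde E_{k-1}P_{k-1})K_k^m$. The setup needs two Galerkin solutions per level, which we assume to be exact. They can be reused in all time steps of the same length. With $N=\dim V_J$, the correction then costs $\mathcal O(N)$ operations per cycle, while smoothing by the fast Fourier transform costs $\mathcal O(mN\log N)$.

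\begin{theorem}[Convergence of the corrected V-cycle]\label{corrected}
Under the assumptions of Theorem \ref{main}, Algorithm \ref{alg2} satisfies
\[
\|\widetilde E_J\|_a\le\frac{C\widetilde{\mathcal R}}{1+C\widetilde{\mathcal R}}\le\frac C{m+C},\qquad\widetilde{\mathcal R}=\max_{2\le k\le J}\omega_k^2e^{-cmq_k},
\]
where $c,C>0$ depend only on $\eta$.
\end{theorem}
\begin{proof}
Keep $w_k$ and $d_k$ as before, and let $\tilde e_k=\|(I-P_{k-1}-\Pi_k)w_k\|_a\le e_k$. The recursion and \eqref{energy} give
\[
a(\widetilde E_Jv,v)=\sum_{k=2}^J\tilde e_k^2\le\|v\|_a^2-d .
\]
If $\mu\le\Psi_k$, Lemma \ref{enrich} with $\zeta=\xi_k$ and \eqref{sm2} give $\tilde e_k^2\le C\omega_k^2e^{-cmq_k}d_k$. If $\mu>\Psi_k$, then $q_k\ge1/2$. The same bound, with a smaller $c$, then follows from \eqref{sm1} and $\omega_k\ge1/m$. Thus
\[
a(\widetilde E_Jv,v)\le C\widetilde{\mathcal R}d\le C\widetilde{\mathcal R}\big(\|v\|_a^2-a(\widetilde E_Jv,v)\big).
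\]
Since $\widetilde E_J$ is self-adjoint and nonnegative, the first inequality follows. The second holds because $\omega_k^2\le1/m$.
\end{proof}

\section{Consequences and examples}
We first eliminate the mesh and the time step from the bounds. Put
\[
\omega_*=\min\big\{m^{-1/2},\ (1+\lambda)^{(2-\alpha)/\alpha}m^{-1/\alpha}\big\},\qquad\rho_*=\frac1m+(2-\alpha)^2\omega_* .
\]

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, the following statements hold with constants that depend only on $\eta$.
\begin{enumerate}
\item[(i)] For all $h_1$, $J$ and $\mu$, we have $\|E_J\|_a\le C\rho_*/(1+C\rho_*)$ and $\|\widetilde E_J\|_a\le C\omega_*^2$.
\item[(ii)] If $h_1=1/2$ and $\mu\le\psi(1)$, then $\|E_J\|_a\ge c\rho_*$ for all sufficiently large $J$.
\item[(iii)] For fixed $\alpha$, $\lambda$, $\mu$, $h_1$ and $m$,
\[
\liminf_{J\to\infty}\|E_J\|_a\ge c\big(m^{-1}+(2-\alpha)^2m^{-1/\alpha}\big).
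\]
\end{enumerate}
\end{corollary}
\begin{proof}
(i) We have $q_k\ge\psi(1)/\Psi_k\ge c(1+\lambda)^{-\delta}h_k^\alpha$. Hence $\lambda h_k\le C((1+\lambda)^2q_k)^{1/\alpha}$, and \eqref{omega} gives
\[
\omega_k\le C(1+\lambda)^{\delta/\alpha}m^{-1/\alpha}\big(1+(mq_k)^{\delta/(2\alpha)}\big).
\]
Since also $\omega_k\le m^{-1/2}$, we obtain $\omega_k\le C(1+mq_k)\omega_*$. The factor $1+mq_k$ is absorbed by the exponentials in Theorems \ref{main} and \ref{corrected}.

(ii) Let $h_*=(1+\lambda)^{-1}\min\{1,((1+\lambda)^2/m)^{1/\alpha}\}$, and choose $k\ge2$ with $h_*/4\le h_k\le h_*$. Then $\lambda h_k\le1$, $\eps_k\simeq\delta^2$ and $mq_k\le Cm(1+\lambda)^{-\delta}h_k^\alpha\le C$. Moreover $\omega_k\ge c\omega_*$. This follows from the first term of the formula for $\omega_k$ in \eqref{omega} if $\lambda\le1$, and from the second term if $\lambda\ge1$. Now apply Theorem \ref{main} for $J\ge k$.

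(iii) As $J\to\infty$ we have $q_J\to0$ and $\eps_J\to\delta^2$, while $\omega_J\ge cm^{-1/\alpha}$.
\end{proof}

\begin{example}[A fixed problem]
Fix $\alpha$, $\lambda$, $\sigma$ and $\tau$. By (i) and (iii), the contraction number on fine meshes has exact order $m^{-1/\alpha}$. Since $\alpha>1$, no bound $C^*/(m+C^*)$ with $C^*$ independent of $h$ and $m$ can hold for Algorithm \ref{alg}. The same is true if $\tau$ is proportional to $h_J$, because $q_J$ still tends to zero. For Algorithm \ref{alg2}, (i) gives $\mathcal O(m^{-2/\alpha})$.
\end{example}

\begin{example}[Small time steps]
If $\tau\le h_J^\alpha$, then $q_k\ge c$ on all levels. Theorem \ref{main} gives $ce^{-Cm}\le\|E_J\|_a\le Ce^{-cm}$, uniformly as $\tau\to0$.
\end{example}

\begin{example}[Strong tempering]
Let $h_1=1/2$, $\mu\le\psi(1)$ and $\lambda\ge\sqrt m$. On fine meshes, (i) and (ii) give $\|E_J\|_a\simeq m^{-1}+(2-\alpha)^2m^{-1/2}$. By Lemma \ref{lower1}, the two-grid contraction number on fine meshes has order $m^{-1}+(2-\alpha)^2m^{-1/\alpha}$. The V-cycle is therefore slower than the two-grid method by a factor that is unbounded in $m$ and $\lambda$. Its rate is determined by the intermediate level with $\lambda h_k\simeq1$.
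\end{example}

\section{Conclusions}
For linear elements on uniform meshes of an interval and damped Jacobi smoothing with weight at most $1/2$, we have bounded the contraction number of the V-cycle from above and below by expressions of the same form in $m$, $h$, $\tau$, $\sigma$, $\alpha$ and $\lambda$. The convergence is uniform in all parameters of the problem, but the endpoint singularities rule out the rate $1/m$. Two correction vectors per level restore this rate, and improve it to $m^{-2/\alpha}$ for bounded $\lambda$. For the corrected cycle we have proved only an upper bound, and we do not claim that the exponent $2/\alpha$ is optimal. The proofs rely on the Toeplitz structure and do not cover graded meshes or higher dimensions.

\begin{thebibliography}{99}
\bibitem{Ahmad} {\sc D. Ahmad, M. Donatelli, M. Mazza, S. Serra-Capizzano, and K. Trotti}, {\em A smoothing analysis for multigrid methods applied to tempered fractional problems}, arXiv:2210.05031.

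\bibitem{BD} {\sc R. E. Bank and T. Dupont}, {\em An optimal order process for solving finite element equations}, Math. Comp., 36 (1981), pp. 35--51.

\bibitem{BN} {\sc J. P. Borthagaray and R. H. Nochetto}, {\em Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains}, J. Funct. Anal., 284 (2023), 109829.

\bibitem{BNWX} {\sc J. P. Borthagaray, R. H. Nochetto, S. Wu, and J. Xu}, {\em Robust BPX preconditioner for fractional Laplacians on bounded Lipschitz domains}, arXiv:2103.12891.

\bibitem{BH} {\sc D. Braess and W. Hackbusch}, {\em A new convergence proof for the multigrid method including the V-cycle}, SIAM J. Numer. Anal., 20 (1983), pp. 967--975.

\bibitem{BP} {\sc J. H. Bramble and J. E. Pasciak}, {\em New estimates for multilevel algorithms including the V-cycle}, Math. Comp., 60 (1993), pp. 447--471.

\bibitem{Brenner02} {\sc S. C. Brenner}, {\em Convergence of the multigrid V-cycle algorithm for second-order boundary value problems without full elliptic regularity}, Math. Comp., 71 (2002), pp. 507--525.

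\bibitem{Cartea} {\sc \'A. Cartea and D. del-Castillo-Negrete}, {\em Fluid limit of the continuous-time random walk with general L\'evy jump distribution functions}, Phys. Rev. E, 76 (2007), 041105.

\bibitem{CBQW} {\sc M. Chen, W. Bu, W. Qi, and Y. Wang}, {\em Uniform convergence of multigrid finite element method for time-dependent Riesz tempered fractional problem}, arXiv:1711.08209.

\bibitem{FHMP} {\sc M. Faustmann, P. Hilbert, A. Mira\c{c}i, and D. Praetorius}, {\em Robust multigrid on adaptive meshes for the integral fractional Laplacian}, arXiv:2611.06577.

\bibitem{GS} {\sc I. Gohberg and A. Semencul}, {\em On the inversion of finite Toeplitz matrices and their continuous analogs}, Mat. Issled., 7 (1972), pp. 201--223.

\bibitem{JX} {\sc Y. Jiang and X. Xu}, {\em Multigrid methods for space fractional partial differential equations}, J. Comput. Phys., 302 (2015), pp. 374--392.

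\bibitem{LTZ} {\sc S. Larsson, V. Thom\'ee, and S. Z. Zhou}, {\em On multigrid methods for parabolic problems}, J. Comput. Math., 13 (1995), pp. 193--205.

\bibitem{OR} {\sc M. A. Olshanskii and A. Reusken}, {\em On the convergence of a multigrid method for linear reaction-diffusion problems}, Computing, 65 (2000), pp. 193--202.

\bibitem{PS} {\sc H. Pang and H. Sun}, {\em Multigrid method for fractional diffusion equations}, J. Comput. Phys., 231 (2012), pp. 693--703.

\bibitem{RS} {\sc X. Ros-Oton and J. Serra}, {\em The Dirichlet problem for the fractional Laplacian: Regularity up to the boundary}, J. Math. Pures Appl., 101 (2014), pp. 275--302.

\bibitem{Savare} {\sc G. Savar\'e}, {\em Regularity results for elliptic equations in Lipschitz domains}, J. Funct. Anal., 152 (1998), pp. 176--201.

\bibitem{Szego} {\sc G. Szeg\H{o}}, {\em Orthogonal Polynomials}, 4th ed., American Mathematical Society, Providence, 1975.
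\end{thebibliography}

\end{document}
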